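# Does correlation always hurt? Optimal convex receivers under correlated regressors, with a wireless communications application

Claude

*Autonomous unpublished manuscript*

**Abstract:** A signal is observed in white Gaussian noise through a Gaussian design with left-sided correlation. We determine which loss a convex receiver should use, and whether more correlation is always worse. For every signal and every convex regularizer, a one-parameter family of weighted Euclidean losses performs as well as any convex loss, separable or not, up to a vanishing error. If the receiver may add independent noise, the same family also matches every convex receiver that operates under a more correlated design, in the sense of majorization. For the $\ell_1$ regularizer, the best attainable error solves one scalar equation. The square-root lasso (sqrt-lasso), even when tuned by an oracle, misses this limit for every limiting spectrum that is not flat. Its error increases strictly along the exponential correlation model, but it can decrease when every pairwise correlation is increased. Above the recovery threshold and at low noise, the optimal penalty is inversely proportional to the error. We apply these results to generalized space shift keying (GSSK).

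**Keywords:** square-root lasso; optimal loss; majorization; Gaussian width; water-filling; MIMO

**Mathematics Subject Classification:** 60G35, 62C07, 62J05, 62J07

## 1. Introduction

### 1.1. Motivation

Consider the model

$$y=A\theta_0+\sigma w,\qquad A=N^{-1/2}\Psi^{1/2}G,\tag{1.1}$$

where $G\in\mathbb R^{M\times N}$ and $w\in\mathbb R^M$ have independent standard normal entries. In a multiple-input multiple-output (MIMO) link, $\Psi$ is the correlation between the receive antennas. The sqrt-lasso [2] minimizes

$$\|y-A\theta\|_2+\gamma M^{-1/2}\|\theta\|_1 .\tag{1.2}$$

Alrashdi and Alrasheedi [1] computed its limiting error for given $\Psi$ and $\gamma$. For $\Psi_{jk}=\rho^{|j-k|}$, their plots show worse performance and a smaller optimal penalty as $\rho$ grows.

Such a formula evaluates one receiver on one channel. A designer also needs to know whether a different convex program would do better, and whether reducing the correlation is sure to help. This paper answers both questions.

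### 1.2. Literature survey on the effect of correlation

Majorization is the standard way to compare antenna correlations. It orders capacity and the performance of linear schemes [3, 4], for which explicit matrix expressions are available. Ma, Xu and Maleki [5] use a related order to study expectation propagation.

For convex-penalized least squares, limiting errors are known under rotationally invariant designs [6]. Celentano and Montanari [7] bound the best error over convex penalties for independent Gaussian designs. The closest recent work is that of Tan, Yang and Rush [8], who obtain such bounds for right-rotationally invariant designs and study their dependence on the spectrum. In [6–8] the loss is the squared Euclidean norm.

### 1.3. Related works on optimal losses

Optimal separable losses in high dimensions were found in [9] without regularization, in [10] jointly with a separable regularizer, and in [11] with a ridge penalty. Reweighting the lasso residual is also an established idea [12, 13]. To our knowledge, no earlier result identifies the best convex loss for an arbitrary given regularizer, or orders correlated channels for all convex receivers.

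Our proofs use the convex Gaussian min-max theorem (CGMT) [14–16] and the localized Gaussian width, whose concavity was exploited by Chatterjee [17]. The Cauchy–Schwarz step in Lemma A.1 is a multivariate form of the Fisher information argument in [9–11].

### 1.4. Summary of contributions

The main result is Theorem 3.1, a comparison that is uniform over all convex losses, convex regularizers and signals. Theorem 3.2 gives the resulting limit for $\ell_1$ recovery. Theorems 4.1 and 4.2 show that the sqrt-lasso is strictly suboptimal, prove that its error is monotone in the model of [1], and show that this monotonicity fails in general.

### 1.5. Paper organization

Section 2 gives the setting and Section 3 the main results. Sections 4–6 treat the sqrt-lasso, its penalty, and GSSK. Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem setup

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the normal distribution function, and $\eta(x;t)=\operatorname{sign}(x)(|x|-t)_+$. The variables $g\in\mathbb R^M$, $h\in\mathbb R^N$ and $H\in\mathbb R$ are standard normal and independent of everything else. Products and powers of vectors are coordinatewise, and $\langle a\rangle=N^{-1}\sum_{j=1}^Ma_j$.

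The eigenvalues of $\Psi$ are $q=(q_1,\dots,q_M)$. We write $\Psi\prec\Psi'$, and call $\Psi'$ *more correlated*, if $q=Pq'$ for a doubly stochastic matrix $P$. This includes $\Psi'=\Psi$.

### 2.2. Modeling assumptions

**(A)** For a constant $\Lambda\ge1$, we have $\operatorname{tr}\Psi=M$, $\Psi\succeq I/\Lambda$, and $\sigma,\zeta_N\in[1/\Lambda,\Lambda]$, where $\zeta_N=M/N$.

The results on the $\ell_1$ regularizer also use the following.

**(B)** As $N\to\infty$, $\sigma$ is fixed and $\zeta_N\to\zeta$. The empirical law of the $q_j$ converges weakly to that of a bounded variable $Q$. The empirical law of $\theta_0$ converges in the Wasserstein distance $W_2$ to that of $\Theta$, with $0<\mathbb E\Theta^2<\infty$.

### 2.3. Receivers and performance metrics

A *loss* $L$ is a closed convex function on $\mathbb R^M$ that is finite and minimal at $0$. A *regularizer* $f$ is a closed convex function on $\mathbb R^N$. Both may take the value $+\infty$. They may depend on $\Psi,\sigma,\theta_0$, but not on $G$ or $w$.

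The *path* of $(L,f)$ consists of the points $\theta$, with both values finite, such that no $\theta'\ne\theta$ satisfies

$$L(y-A\theta')\le L(y-A\theta),\qquad f(\theta')\le f(\theta).$$

It contains every unique minimizer of the penalized or constrained problems, however the tuning is chosen from the data.

If $L$ is a weighted Euclidean norm and $f=\|\cdot\|_1$, the path almost surely contains all penalized minimizers with $\gamma>0$. Indeed, strict convexity of the norm ball forces a competitor to have the same residual, and general position of the columns then gives uniqueness, as in [18].

Let $\operatorname{rmse}(\theta)=\|\theta-\theta_0\|/\sqrt N$, and let $\operatorname{err}(L,f)$ be its infimum over the path. Put

$$K_\kappa=\{x:f(\theta_0+\sqrt Nx)\le\kappa\},\qquad \omega_K(\alpha)=N^{-1/2}\,\mathbb E\sup_{x\in K,\ \|x\|\le\alpha}h^\top x .$$

The width $\omega_K(\alpha)$ belongs to $\{-\infty\}\cup[0,\alpha]$, and $\omega_{K_\kappa}(\alpha)$ is jointly concave in $(\alpha,\kappa)$. The *complexity* of $\theta$ is $\omega_{K_{f(\theta)}}(\operatorname{rmse}(\theta))$.

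## 3. Main results

### 3.1. Comparison of all convex receivers

For $\mu\in\mathbb R$, define in the eigenbasis of $\Psi$

$$L_\mu(r)=\Big(\sum_{j=1}^M\frac{r_j^2}{(1+\mu q_j)_+}\Big)^{1/2}.\tag{3.1}$$

A zero denominator imposes $r_j=0$. The Euclidean loss is $L_0$. Positive $\mu$ partially whitens the channel. Negative $\mu$ emphasizes its strong modes and may fit the strongest ones exactly.

**Theorem 3.1 (Optimal losses and ordering of correlations).** *For every $\Lambda\ge1$ and $\varepsilon\in(0,1)$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $\Psi\prec\Psi'$ both satisfy (A), and let $L$, $f$ and $\theta_0$ be arbitrary.*

*(a) Let $\alpha\le\Lambda$. Suppose that under $\Psi'$, with probability greater than $e^{-cN}$, the path of $(L,f)$ contains a point with $\operatorname{rmse}\le\alpha$. Then there are nonrandom $\mu,\kappa\in\mathbb R$ and $\bar\sigma\ge\sigma$ with the following property. Under $\Psi$ and noise level $\bar\sigma$, with probability at least $1-e^{-cN}$, the program*

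$$\min_\theta L_\mu(y-A\theta)\quad\text{subject to}\quad f(\theta)\le\kappa\tag{3.2}$$

*attains a finite minimum, and every minimizer has $\operatorname{rmse}\le\alpha+\varepsilon$. If $\Psi'=\Psi$, one can take $\bar\sigma=\sigma$.*

*(b) Let $\phi$ satisfy $|\phi(\theta)-\phi(\theta')|\le\|\theta-\theta'\|/\sqrt N$. Suppose that under $\Psi'$, with probability greater than $e^{-cN}$, the path contains a point with $\phi\le\phi_0$, $\operatorname{rmse}\le\Lambda$ and complexity at least $1/\Lambda$. Then, for some nonrandom $\mu,\kappa$ and $\bar\sigma\ge\sigma$, with probability at least $1-e^{-cN}$ under $\Psi$, (3.2) attains a finite minimum and every minimizer has $\phi\le\phi_0+\varepsilon$.*

*Proof.* See Appendix B. □

**Remark 3.1.** The receiver obtains the level $\bar\sigma$ by adding independent white noise to $y$. Thus additional correlation gives no advantage to the best convex receiver. With $\Psi'=\Psi$, part (a) reduces the choice of a convex function on $\mathbb R^M$ to the choice of one real number.

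**Remark 3.2.** The double-sided model $A=N^{-1/2}\Psi^{1/2}G\Sigma^{1/2}$, with $\Sigma\succ0$, is covered by changing variables to $\Sigma^{1/2}\theta$. Errors are then measured in the norm defined by $\Sigma$.

### 3.2. The fundamental limit of $\ell_1$ recovery

From now on assume (A) and (B), and take $f=\|\cdot\|_1/N$. For $\tau>0$ and $t\ge0$, let $Y=\Theta+\tau H$, let $\mathcal L_{\tau,t}$ be the law of $(\Theta,\eta(Y;t))$, and put

$$R(\tau,t)=\mathbb E(\eta(Y;t)-\Theta)^2,\qquad d(\tau,t)=\mathbb P(|Y|>t),$$

$$R_\star(\tau^2)=\min_{t\ge0}R(\tau,t),\qquad S(v)=\Big(\zeta\,\mathbb E\frac{Q}{\sigma^2+vQ}\Big)^{-1}.$$

We write $\hat\theta\Rightarrow\mathcal L_{\tau,t}$ if the empirical law of the pairs $(\theta_{0,i},\hat\theta_i)$ converges to $\mathcal L_{\tau,t}$ in $W_2$. The next statement is a fixed-tuning limit of the kind obtained in [1, 16].

**Proposition 3.1 (Fixed tuning).** *Let $\mu\ge0$ and $\nu,\tau,t>0$. Put $p=\nu Q/(1+(\mu+\nu)Q)$ and $s^2=R+\sigma^2/Q$. Suppose that*

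$$\zeta\,\mathbb Ep=d,\qquad \zeta\,\mathbb E[p^2s^2]=\tau^2d^2,\qquad \gamma^2=\frac{t^2}{\tau^2}\,\frac{\zeta\,\mathbb E[p^2s^2]}{\mathbb E[(\mu+1/Q)p^2s^2]}.\tag{3.3}$$

*Then, almost surely, the minimizers of $L_\mu(y-A\theta)+\gamma M^{-1/2}\|\theta\|_1$ satisfy $\hat\theta\Rightarrow\mathcal L_{\tau,t}$.*

*Proof.* See Appendix C.2. □

**Theorem 3.2 (Best error over all convex losses).** *The equation*

$$v_\star=R_\star(S(v_\star))\tag{3.4}$$

*has a unique positive solution. Let $\tau_\star^2=S(v_\star)$.*

*(a) For any sequence of losses, almost surely $\liminf\operatorname{err}(L,f)^2\ge v_\star$. More precisely, every sequence of path points with bounded rmse has a subsequence along which either $\|\hat\theta\|_1/N\to0$, or $\hat\theta\Rightarrow\mathcal L_{\tau,t}$ with $\tau^2\ge S(R(\tau,t))\ge\tau_\star^2$.*

*(b) Let $t_\star$ minimize $R(\tau_\star,\cdot)$. Then*

$$\mu_\star=\frac{v_\star-\tau_\star^2\,d(\tau_\star,t_\star)}{\sigma^2}>0 .$$

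*The estimator of Proposition 3.1, with $\mu=\mu_\star$ and $\nu=\tau_\star^2d(\tau_\star,t_\star)/\sigma^2$, satisfies $\hat\theta\Rightarrow\mathcal L_{\tau_\star,t_\star}$ and attains $v_\star$.*

*Proof.* See Appendices C.3 and D.1. □

**Remark 3.3.** The map $q\mapsto q/(\sigma^2+vq)$ is concave. Hence $v_\star$ and $\tau_\star$ are nondecreasing in the order $\prec$. No added noise is needed here.

## 4. The sqrt-lasso under increasing correlation

For $0<d\le\zeta$, choose $\nu=\nu(d)\in(0,\infty]$ so that $p=\nu Q/(1+\nu Q)$ satisfies $\zeta\,\mathbb Ep=d$. Define

$$T(v,d)=\frac{\zeta}{d^2}\,\mathbb E\big[p^2(v+\sigma^2/Q)\big],$$

$$v_{\rm sq}=\min\big\{R(\tau,t):\ d(\tau,t)\le\zeta,\ \ \tau^2\ge T\big(R(\tau,t),d(\tau,t)\big)\big\}.\tag{4.1}$$

**Theorem 4.1 (Strict suboptimality).** *Almost surely $\operatorname{err}(L_0,f)^2\to v_{\rm sq}$, and a fixed penalty $\gamma_{\rm sq}$ in (1.2) attains this limit. If $Q$ is constant, then $v_{\rm sq}=v_\star$. Otherwise $v_{\rm sq}>v_\star$.*

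*Proof.* See Appendices C.3 and D.2. □

So the Euclidean loss is suboptimal even though the noise is white and Gaussian.

To state the next result, let $\Delta=\mathbb P(\Theta\ne0)$ and

$$m(\vartheta)=\Delta(1+\vartheta^2)+(1-\Delta)\,\mathbb E\,\eta(H;\vartheta)^2,\qquad \zeta_c=\min_{\vartheta\ge0}m(\vartheta)=m(\vartheta_c).$$

The number $\zeta_c$ is the usual noiseless $\ell_1$ recovery threshold [19].

**Theorem 4.2 (Monotonicity and its failure).** *Let $\Psi_{jk}=\rho^{|j-k|}$.*

*(a) For every $\Theta$, $\zeta$ and $\sigma$, the error $v_{\rm sq}$ is strictly increasing in $\rho\in[0,1)$.*

*(b) Fix $\rho\in(0,1)$. Let $\Psi'$ have unit diagonal and all off-diagonal entries equal to $2\rho/(1+\rho)$. Then $\Psi\prec\Psi'$, and $\Psi'_{jk}>\Psi_{jk}$ for all $j\ne k$. Nevertheless, if $\zeta<\zeta_c$, then $v_{\rm sq}(\Psi')<v_{\rm sq}(\Psi)$ for all sufficiently small $\sigma$.*

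*Proof.* See Appendix D.3. □

## 5. Penalization parameter selection

The penalty $\gamma_{\rm sq}$ is obtained by inserting any minimizer of (4.1) into (3.3) with $\mu=0$. It has a simple low-noise limit.

**Proposition 5.1 (Penalty and error are inversely proportional).** *Suppose that $\Delta<1$ and $\zeta>\zeta_c$, and let $\nu_c=\nu(\zeta_c)$. As $\sigma\downarrow0$,*

$$\frac{v_\star}{\sigma^2}\to\nu_c,\qquad \frac{v_{\rm sq}}{\sigma^2}\to\nu_c,\qquad \gamma_{\rm sq}\,\frac{\sqrt{v_{\rm sq}}}{\sigma}\to\vartheta_c\sqrt{\frac{\zeta\,\zeta_c}{\zeta-\zeta_c}} .$$

*Proof.* See Appendix D.4. □

The last limit does not depend on $\Psi$, while $\nu_c$ is nondecreasing in the order $\prec$. This explains, at low noise, the downward trend of the error-optimal penalty in [1, Figure 6]. For $\Psi=I$, we recover the noise sensitivity $\nu_c=\zeta_c/(\zeta-\zeta_c)$ of [19, 20].

## 6. Application: GSSK detection in a correlated MIMO system

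Let $\theta_{0,i}\in\{0,E\}$, with a limiting fraction $\Delta$ of active antennas. Antenna $i$ is declared active if $|\hat\theta_i|\ge\xi$, for a fixed $\xi>0$.

**Proposition 6.1.** *For any sequence of losses and any $\ell_1$ path points with bounded rmse, the fraction of wrong decisions almost surely has lower limit at least*

$$P_\star=\min_{a\in[0,\infty]}\Big\{\Delta\,\mathbb P\big(|E/\tau_\star+H|<a\big)+2(1-\Delta)\Phi(-a)\Big\}.$$

*If a minimizer satisfies $t_\star/\tau_\star<a<\infty$, the receiver of Theorem 3.2(b) attains $P_\star$ with $\xi=a\tau_\star-t_\star$.*

*Proof.* Under $\mathcal L_{\tau,t}$, the error fraction is the displayed expression with $\tau$ in place of $\tau_\star$ and $a=(t+\xi)/\tau$. For fixed $a$ it is nondecreasing in $\tau$. The case $\|\hat\theta\|_1/N\to0$ corresponds to $a=\infty$. Now apply Theorem 3.2. □

## 7. Conclusions and future work

Additional receive correlation never helps the best convex receiver, whose loss can be taken from the family (3.1). It can help the sqrt-lasso, because that estimator weights the channel modes suboptimally.

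The results have the following limitations.

- **Gaussian model.** The design and noise are Gaussian, and the eigenvalues of $\Psi$ are bounded below.
- **Nonrandom losses.** Losses built from the realized matrix $A$, as in [12, 13], are outside the comparison.
- **Tuning.** The optimal parameters depend on the signal and the noise level. Their estimation from data is not treated.

## A. Geometric tools

By rotational invariance we take $\Psi$ diagonal. With $x=(\theta-\theta_0)/\sqrt N$ and $n=\sigma\Psi^{-1/2}w$,

$$\Psi^{-1/2}(y-A\theta)=n-Gx,\qquad \operatorname{rmse}(\theta)=\|x\|.$$

For a closed convex set $\mathcal C\ni0$, put

$$D_{\mathcal C}(\alpha)=\big(N^{-1}\mathbb E\operatorname{dist}^2(n-\alpha g,\mathcal C)\big)^{1/2},\qquad s_j(\alpha)=(\alpha^2+\sigma^2/q_j)^{1/2}.$$

The function $D_{\mathcal C}$ is $\sqrt{\zeta_N}$-Lipschitz, and $D_{\mathcal C}\le\langle s^2\rangle^{1/2}$. All radii are bounded in terms of a constant $\Gamma$, and $c,C$ denote constants depending on $\Lambda$ and $\Gamma$. Constants in probability bounds may also depend on the accuracy parameter.

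The idea is that the error of a path point is a radius at which $D_{\mathcal C}$ nearly touches $\omega_K$ from above. A good loss should therefore make $D_{\mathcal C}$ as steep as possible.

### A.1. The largest possible slope

For $\delta\in\mathbb R$, define the water-filling value

$$I_\Psi(\alpha,\delta)=\max\big\{\langle b\rangle:\ b_j\ge0,\ \ \delta b_j\le1,\ \ \langle b^2s(\alpha)^2\rangle\le1\big\}.$$

It is nonincreasing in $\alpha$, $\delta$ and $\sigma$. By Cauchy–Schwarz,

$$I_\Psi(\alpha,\delta)\le\langle s(\alpha)^{-2}\rangle^{1/2}\le\sqrt{\zeta_N}/\sigma.\tag{A.1}$$

Moreover,

$$\Psi\prec\Psi'\quad\Longrightarrow\quad I_\Psi\ge I_{\Psi'}.\tag{A.2}$$

To see this, let $q=Pq'$ and let $b'$ be feasible for $\Psi'$. Since $(b,q)\mapsto b^2(\alpha^2+\sigma^2/q)$ is jointly convex, $Pb'$ is feasible for $\Psi$, and it has the same sum.

**Lemma A.1.** *The function $D=D_{\mathcal C}$ satisfies*

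$$c\,\alpha D(\alpha)\le D'(\alpha)\le\alpha\,I_\Psi(\alpha,D(\alpha)),$$

*and $(D^2)'$ is $2\zeta_N$-Lipschitz. Consequently, if $\beta\ge\alpha$ and $\delta\le D(\alpha)$, then*

$$0\le D(\beta)-D(\alpha)\le\tfrac12(\beta^2-\alpha^2)\,I_\Psi(\alpha,\delta).\tag{A.3}$$

*Proof.* We may assume $\mathcal C\ne\mathbb R^M$, so that $D>0$. Let $Z=n-\alpha g$ and $F(Z)=Z-\operatorname{proj}_{\mathcal C}Z$. The map $F$ is monotone and 1-Lipschitz, so $p_j=\mathbb E\,\partial_jF_j(Z)\in[0,1]$. Gaussian integration by parts gives

$$(D^2)'=-2N^{-1}\mathbb E\,g^\top F(Z)=2\alpha\langle p\rangle,\qquad \mathbb E\,Z_jF_j(Z)=p_js_j^2 .$$

The first expression proves the Lipschitz claim.

By Cauchy–Schwarz, $\mathbb EF_j^2\ge p_j^2s_j^2$. Thus $b=p/D$ is feasible for $I_\Psi(\alpha,D)$, and $D'=\alpha\langle b\rangle$. This is the upper bound.

Since $0\in\mathcal C$, we have $\|F\|^2\le Z^\top F$. Hence $D^2\le\langle ps^2\rangle\le C\langle p\rangle$, which is the lower bound. Integration gives (A.3). □

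### A.2. Ellipsoids attain this slope

For $a_j\ge0$, let $\mathcal E_\varrho=\{z:\langle z^2/a\rangle\le\varrho^2\}$, where $a_j=0$ imposes $z_j=0$.

**Lemma A.2.** *Uniformly over these ellipsoids,*

$$0\le D_{\mathcal E_\varrho}(\alpha)-N^{-1/2}\operatorname{dist}(s(\alpha),\mathcal E_\varrho)\le CN^{-1/4}.$$

*Proof.* The vector $n-\alpha g$ has the law of $sg$. For a unit vector $u$, the support function of the ellipsoid gives

$$(ug)^\top(sg)-\varrho\Big(N\sum_ja_ju_j^2g_j^2\Big)^{1/2}\le\|ug\|\operatorname{dist}(sg,\mathcal E_\varrho).$$

Take expectations, apply Jensen and Cauchy–Schwarz, and maximize over $u$. This proves the lower bound.

For the upper bound we may assume $\varrho>0$. The projection $z$ of $s$ onto $\mathcal E_\varrho$ satisfies $0\le z_j\le s_j$. Set to zero the at most $\sqrt N$ coordinates with $z_j^2/a_j>\sqrt N\varrho^2$. The resulting vector $z'$ has $\|z-z'\|\le CN^{1/4}$.

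The variable $V=\langle z'^2g^2/a\rangle/\varrho^2$ has mean at most 1 and $\|V-\mathbb EV\|_{L^4}\le CN^{-1/4}$. The point $z'g/\max(1,V)$ lies in $\mathcal E_\varrho$, and its $L^2$ distance from $z'g$ is at most $CN^{1/4}$. The triangle inequality finishes the proof. □

**Tangent ellipsoids.** Fix $\alpha_0$ and $\delta$, and write $s=s(\alpha_0)$. Suppose that $b$ satisfies $b_j\ge c$, $\delta b_j\le1$ and $\langle b^2s^2\rangle=1$. Put

$$a_j=1/b_j-\delta,\qquad u=bs,\qquad \varrho_0^2=\langle au^2\rangle.\tag{A.4}$$

The point $au=s-\delta u$ lies in $\mathcal E_{\varrho_0}$. Therefore

$$D_{\mathcal E_{\varrho_0}}(\alpha_0)\le\delta+CN^{-1/4}\qquad\text{if }\delta\ge0.\tag{A.5}$$

Testing the distance in the direction $u$ gives $D_{\mathcal E_\varrho}(\beta)\ge\langle u\,s(\beta)\rangle-\varrho\varrho_0$. At $\alpha_0$, the function $\langle u\,s(\beta)\rangle$ has value $\delta+\varrho_0^2$ and derivative $\alpha_0\langle b\rangle$. Its second derivative is $\langle u\sigma^2q^{-1}s(\beta)^{-3}\rangle\ge c$, because at least half of the $q_j$ are at most 2. Hence

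$$D_{\mathcal E_\varrho}(\beta)\ge\delta+\alpha_0\langle b\rangle(\beta-\alpha_0)+c(\beta-\alpha_0)^2-\varrho_0(\varrho-\varrho_0).\tag{A.6}$$

### A.3. A uniform intersection criterion

**Lemma A.3.** *Let $(K_\kappa)$ and $(\mathcal C_\ell)$ be nonrandom increasing families of closed sets, indexed by real intervals, with each $\mathcal C_\ell$ convex and containing $0$. Put*

$$\mathcal F_{\kappa,\ell}=\{x\in K_\kappa:n-Gx\in\mathcal C_\ell\}.$$

*Fix $\epsilon\in(0,1)$. For large $N$, with probability at least $1-e^{-cN}$, the following hold for all $\kappa,\ell$ and $\alpha\le\Gamma$.*

*(i) If $\mathcal F_{\kappa,\ell}$ contains a point of norm $\alpha$, then $D_{\mathcal C_\ell}(\beta)\le\omega_{K_\kappa}(\beta)+\epsilon$ for some $\beta\in[\alpha,\alpha+\epsilon]$.*

*(ii) If the $K_\kappa$ are convex and $D_{\mathcal C_\ell}(\alpha)\le\omega_{K_\kappa}(\alpha)-\epsilon$, then $\mathcal F_{\kappa,\ell}$ contains two distinct points of norm at most $\alpha+\epsilon$.*

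*The constants do not depend on the families.*

*Proof.* First fix $K$, $\mathcal C$, a radius $\beta\le\Gamma+1$, and a compact set $\mathcal X\subset K\cap\{\|x\|\le\beta\}$. Outside an exponentially unlikely event, $\|n\|$, $\|g\|$ and the operator norm of $G$ are at most $C\sqrt N$. Projection onto $\mathcal C$ does not increase norms, so we may truncate $\mathcal C$ to a ball of radius $C\sqrt N$.

Condition on $n$, and apply Theorem E.1 with $\|u\|\le1$ and $\psi(x,u)=\min_{z\in\mathcal C}u^\top(z-n)$. Then

$$F_{\rm PO}=\min_{x\in\mathcal X}\operatorname{dist}(n-Gx,\mathcal C),\qquad F_{\rm AO}\le\min_{x\in\mathcal X}\big(\operatorname{dist}(n-\|x\|g,\mathcal C)-h^\top x\big)_+ .$$

The second relation is an equality if all the distances in it are positive.

We next use Gaussian concentration and a net of radii. Outside an exponentially unlikely event, $N^{-1/2}\operatorname{dist}(n-rg,\mathcal C)$ is within $\epsilon/20$ of $D_{\mathcal C}(r)$ for all $r\le\beta$. The normalized supremum defining $\omega_K(\beta)$ is likewise within $\epsilon/20$ of its mean. Let $e=\epsilon/(10\Lambda)$.

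- Suppose that $D_{\mathcal C}(\beta)\ge\omega_K(\beta)+\epsilon/4$. Take $\mathcal X=K\cap\{\beta-e\le\|x\|\le\beta\}$, assumed nonempty. Then $F_{\rm AO}\ge\epsilon\sqrt N/20$. By Theorem E.1, this shell contains no feasible point, except with exponentially small probability.

- Suppose that $K$ is convex and $D_{\mathcal C}(\beta)\le\omega_K(\beta)-\epsilon/4$. Take $\mathcal X=K\cap\{\|x\|\le\beta\}$. Since $D_{\mathcal C}$ is nondecreasing, the maximizer of $h^\top x$ shows that $F_{\rm AO}=0$. Letting the level tend to zero in Theorem E.1 gives $\mathbb P(F_{\rm PO}>0)\le2\,\mathbb P(F_{\rm AO}>0)$, so a feasible point exists.

To obtain two points in the second case, append an independent Gaussian row to $G$ and a zero to $n$. Replace $\mathcal C$ by $\mathcal C\times\{i\}$, for $i=0,1$. The auxiliary distances change by at most $1+\beta|H|$, so the same argument applies. The two values of $i$ give distinct points.

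It remains to prove uniformity. Round $\alpha$ up to a grid point $\beta\in e\mathbb Z$. If (i) fails, there is a level $l\in(\epsilon/4)\mathbb Z\cap[0,\Gamma+2]$ such that

$$\omega_{K_\kappa}(\beta)\le l,\qquad D_{\mathcal C_\ell}(\beta)\ge l+\epsilon/4,$$

and the shell contains a feasible point. For fixed $(\beta,l)$, these inequalities define a product of intervals in $(\kappa,\ell)$. The failure events increase in both parameters. Their union is therefore the union of an increasing sequence, and it obeys the same probability bound.

For (ii), use $D_{\mathcal C_\ell}(\beta)\le l$ and $\omega_{K_\kappa}(\beta)\ge l+\epsilon/4$, and let the parameters decrease. A union bound over the finitely many pairs $(\beta,l)$ completes the proof. □

## B. Proof of Theorem 3.1

Take $\Gamma=\Lambda+3$, and let $\epsilon$ be sufficiently small in ter of $\varepsilon$ and $\Lambda$.

### B.1. Part (a)

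**Step 1: a bound on the width.** Apply Lemma A.3 under $\Psi'$, with $\mathcal C_\ell=\{z:L(\Psi'^{1/2}z)\le\ell\}$. By hypothesis, its event contains an outcome with a path point of error at most $\alpha$. Fix the levels $\kappa,\ell$ of that point. Write $\omega=\omega_{K_\kappa}$ and $D=D_{\mathcal C_\ell}$, the latter computed under $\Psi'$.

The set $\mathcal F_{\kappa,\ell}$ is a singleton for that outcome. Hence, for some $\alpha_0\le\alpha+\epsilon$,

$$D(\alpha_0)\le\omega(\alpha_0)+\epsilon,\qquad \omega(\beta)\le D(\beta)+\epsilon\quad(0\le\beta\le\Gamma).\tag{B.1}$$

These statements are deterministic. Let $\delta=\omega(\alpha_0)-2\epsilon$ if this is positive, and let $\delta=-\epsilon$ otherwise. Then $\omega(\alpha_0)-3\epsilon\le\delta\le D(\alpha_0)$.

Put $I=I_\Psi(\alpha_0,\delta)$. By (A.2), (A.3) and (B.1),

$$\omega(\beta)\le\omega(\alpha_0)+2\epsilon+\tfrac12(\beta^2-\alpha_0^2)I\qquad(\alpha_0\le\beta\le\Gamma).$$

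Apply this at $\alpha_0+\sqrt\epsilon(\beta-\alpha_0)$ and use the concavity of $\omega$. We obtain

$$\omega(\beta)\le\delta+\alpha_0I(\beta-\alpha_0)+C\sqrt\epsilon\qquad(\alpha_0\le\beta\le\Gamma).\tag{B.2}$$

**Step 2: construction of the loss.** We now work under $\Psi$, with $s=s(\alpha_0)$. If $\delta>\langle s^2\rangle^{1/2}$, raise the noise level until equality holds. This leaves $I=\zeta_N/\delta$ unchanged. The new level is at most $C$, because $\langle1/q\rangle\ge\zeta_N$.

When $\Psi'=\Psi$, no increase is needed, since $\delta\le D(\alpha_0)\le\langle s^2\rangle^{1/2}$. In all cases, call the resulting level $\bar\sigma$.

Choose $\varsigma>0$ so that

$$b_j=\min\{\varsigma/s_j^2,\ 1/\delta_+\}\quad\text{satisfies}\quad\langle b^2s^2\rangle=1,$$

where $1/0=\infty$. This vector maximizes $\langle b-b^2s^2/(2\varsigma)\rangle$ under the coordinate constraints, so $\langle b\rangle=I$. Also $1\le\varsigma^2\langle s^{-2}\rangle\le\varsigma^2\zeta_N/\bar\sigma^2$, which gives $b_j\ge c$. The axes in (A.4) are

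$$a_j=(s_j^2/\varsigma-\delta)_+=\frac{\bar\sigma^2}{\varsigma q_j}(1+\mu q_j)_+,\qquad \mu=\frac{\alpha_0^2-\varsigma\delta}{\bar\sigma^2}.$$

Thus $\mathcal E=\mathcal E_{\varrho_0}$ is a sublevel set of $z\mapsto L_\mu(\Psi^{1/2}z)$. Put $\mathcal F=\{x\in K_\kappa:n-Gx\in\mathcal E\}$.

**Step 3: a feasible point of small norm.** If $\delta>0$, then (A.5) and Lemma A.3(ii) give a point of $\mathcal F$ with norm at most $\alpha_0+\epsilon$.

If $\delta=-\epsilon$, fix any $x\in K_\kappa$ with $\|x\|\le\alpha_0$, which exists by (B.1). Then $N\langle(n-Gx)^2/a\rangle$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $s_j^2/a_j\le\varsigma\le C$. Furthermore,

$$\varrho_0^2=\langle(s+\epsilon u)^2/a\rangle\ge\langle s^2/a\rangle+c\epsilon.$$

Bernstein's inequality shows that $x\in\mathcal F$, except with exponentially small probability.

**Step 4: localization.** By (A.6) and (B.2),

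$$D_{\mathcal E}(\beta)-\omega(\beta)\ge c(\beta-\alpha_0)^2-C\sqrt\epsilon\qquad(\alpha_0\le\beta\le\Gamma).\tag{B.3}$$

Lemma A.3(i) shows that $\mathcal F$ misses the sphere of radius $\alpha_0+\varepsilon/2$. It is convex and meets the interior of that sphere, so it lies inside it. Thus $\mathcal F$ is a nonempty compact sublevel set of (3.2), and it contains all minimizers. □

### B.2. Part (b)

Regard $\phi$ as a 1-Lipschitz function of $x$, and let $\mathcal T=\{\phi\le\phi_0\}$. In Step 1, also apply Lemma A.3 to the family $K_\kappa\cap\mathcal T$, and take $\alpha_0$ from that application. We obtain (B.1) and

$$\omega_{K_\kappa\cap\mathcal T}(\alpha_0)\ge\delta:=\omega(\alpha_0)-2\epsilon\ge c,\qquad \alpha_0\ge1/\Lambda.\tag{B.4}$$

Define $\tau$ by $D'(\alpha_0)=\alpha_0/\tau$. Lemma A.1 and (A.2) give $c\le1/\tau\le I_\Psi(\alpha_0,\delta)$.

Since $(D^2)'$ is Lipschitz and $D(\alpha_0)\ge c$, the function $D$ exceeds its tangent at $\alpha_0$ by at most $C(\beta-\alpha_0)^2$. The concavity argument of Step 1 now works on both sides of $\alpha_0$:

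$$\omega(\beta)\le\delta+\frac{\alpha_0}{\tau}(\beta-\alpha_0)+C\sqrt\epsilon\qquad(0\le\beta\le\Gamma).\tag{B.5}$$

The quantity $I_\Psi(\alpha_0,\delta)$ is continuous in the noise level, as one sees by rescaling $b$. Let $\bar\sigma$ be the largest level at which it equals $1/\tau$. By (A.1), $\sigma\le\bar\sigma\le C$. At this level $\delta\le\langle s^2\rangle^{1/2}$, because otherwise $I_\Psi$ would be locally constant.

Repeat Steps 2–4. Inequality (B.3) now holds on $[0,\Gamma]$. Hence $\mathcal F$ is nonempty and

$$\big|\|x\|-\alpha_0\big|\le C\epsilon^{1/4}\qquad(x\in\mathcal F).\tag{B.6}$$

Let $x_h$ maximize $h^\top x/\sqrt N-\|x\|^2/(2\tau)$ over $K_\kappa\cap\{\|x\|\le\Gamma\}$. By (B.5) and concentration on a grid of radii, the maximum is at most $\delta-\alpha_0^2/(2\tau)+C\sqrt\epsilon$ with high probability. At any other point $x$, the objective is smaller by at least $\|x-x_h\|^2/(2\tau)$.

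The map $h\mapsto x_h$ is $\tau/\sqrt N$-Lipschitz, so $\phi(x_h)$ concentrates at its mean $\bar\phi$. The supremum defining a width also concentrates at its mean. Therefore, if $|\phi-\bar\phi|\ge\varepsilon/2$ on a closed set $\mathcal T'$, then

$$\omega_{K_\kappa\cap\mathcal T'}(\beta)\le\delta+\frac{\beta^2-\alpha_0^2}{2\tau}-c\varepsilon^2+C\sqrt\epsilon.\tag{B.7}$$

Taking $\mathcal T'=\mathcal T$ would contradict (B.4) if $\bar\phi>\phi_0+\varepsilon/2$. So $\bar\phi\le\phi_0+\varepsilon/2$, and (B.7) applies to $\mathcal T'=\{\phi\ge\phi_0+\varepsilon\}$.

For radii within $C\epsilon^{1/4}$ of $\alpha_0$, (A.6) gives $D_{\mathcal E}\ge\delta-C\epsilon^{1/4}$. Now (B.6), (B.7) and Lemma A.3(i) imply $\mathcal F\cap\mathcal T'=\varnothing$. □

## C. Large-dimensional analysis of $\ell_1$ receivers

### C.1. The width of an $\ell_1$ ball

Fix $\tau>0$ and $t\ge0$, and let $k=\mathbb E|\eta(Y;t)|$. The function

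$$\frac1N\Big(h^\top(\theta-\theta_0)-\frac{\|\theta-\theta_0\|^2}{2\tau}-\frac t\tau\|\theta\|_1\Big)$$

is maximized at $\theta^h=\eta(\theta_0+\tau h;t)$. At any other point it is smaller by at least $\|\theta-\theta^h\|^2/(2\tau N)$. By the law of large numbers, $\theta^h\Rightarrow\mathcal L_{\tau,t}$ in probability. Also $\mathbb E[H\eta(Y;t)]=\tau d$. These facts have three consequences.

**(W1)** Uniformly for bounded $\beta$ and $\kappa$,

$$\omega_{K_\kappa}(\beta)\le\tau d+\frac{\beta^2-R}{2\tau}+\frac t\tau(\kappa-k)+o(1).$$

**(W2)** If $K_\kappa$ is restricted to points whose joint empirical law lies outside a fixed open neighborhood of $\mathcal L_{\tau,t}$, a positive constant can be subtracted in (W1).

**(W3)** If $\kappa_N\to\kappa\ge k$, there are $\beta_N\to\sqrt R$ with $\liminf\omega_{K_{\kappa_N}}(\beta_N)\ge\tau d$.

For (W3), test the supremum at $(1-\epsilon)\theta^h$, use its concentration, and let $\epsilon\downarrow0$ slowly.

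By Borel–Cantelli, Lemma A.3 holds eventually for all rational $\epsilon$ and integer $\Gamma$. We apply it to $K_\kappa$, and also to its restrictions to the complements of the sets in a countable base of the $W_2$ topology. The rest of this appendix takes place on the resulting event of probability one.

### C.2. Proof of Proposition 3.1

Put $\alpha_0=\sqrt R$ and $p_j=\nu q_j/(1+(\mu+\nu)q_j)$. Use (A.4) with $\delta=\langle p^2s^2\rangle^{1/2}$ and $b=p/\delta$. Then

$$\delta\to\tau d,\qquad\langle b\rangle\to1/\tau,\qquad a_j=\frac{\delta(1+\mu q_j)}{\nu q_j}.$$

Let $\varrho(x)=\langle(n-Gx)^2/a\rangle^{1/2}$ and $\kappa(x)=\|\theta\|_1/N$. By the formula for $\gamma$, a positive affine transform of the objective equals

$$J(x)=\varrho_0(\varrho(x)-\varrho_0)+\frac t\tau(\kappa(x)-k)$$

up to $o(1)$ on bounded sets.

Apply (W1) a fraction $\lambda$ of the way from $(\beta_N,k)$ to $(\beta,\kappa)$. Use joint concavity and (W3), and let $\lambda\downarrow0$ slowly. This gives

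$$\omega_{K_\kappa}(\beta)\le\tau d+\frac{\alpha_0}{\tau}(\beta-\alpha_0)+\frac t\tau(\kappa-k)+o(1).$$

Combining this with (A.6) and Lemma A.3(i), we get

$$J(x)\ge c(\|x\|-\alpha_0)^2-o(1)\tag{C.1}$$

uniformly on bounded sets.

For small $\epsilon>0$, the point $(1+\epsilon)au$ lies in $\mathcal E_{(1+\epsilon)\varrho_0}$. Its normalized squared distance from $s$ is $\delta^2-2\epsilon\delta\varrho_0^2+O(\epsilon^2)$. Thus Lemma A.2, (W3) and Lemma A.3(ii) give a point with $\|x\|\le\alpha_0+o(1)$ and $J(x)\le\epsilon\varrho_0^2$.

Convexity and (C.1) now show that all minimizers satisfy $\|\hat x\|\to\alpha_0$ and $J(\hat x)\to0$. If their empirical laws stayed outside a neighborhood of $\mathcal L_{\tau,t}$ along a subsequence, then (W2), (A.6) and Lemma A.3(i) would keep $J(\hat x)$ bounded away from zero there. This is a contradiction. □

### C.3. Necessary conditions on path points

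Consider path points with bounded error. Pass to a subsequence along which $\|\hat x\|\to\alpha_0$ and $\|\hat\theta\|_1/N\to\kappa$.

If $\kappa=0$, uniform integrability of the $\theta_{0,i}^2$ gives $\theta_0^\top\hat\theta/N\to0$. Hence $\alpha_0^2\ge\mathbb E\Theta^2$.

Suppose that $\kappa>0$. By Arzelà–Ascoli, we may assume that the functions $D_{\mathcal C_\ell}$, at the realized loss levels, converge locally uniformly to a function $D$.

For $\tau>0$, let $t_\tau$ be the least $t\ge0$ with $k(\tau,t)\le\kappa$, so that $t_\tau(\kappa-k)=0$. Put $\beta_\tau^2=R(\tau,t_\tau)$ and $d_\tau=d(\tau,t_\tau)$. These quantities are continuous in $\tau$. Both parts of Lemma A.3, with (W1) and (W3), give

$$D(\alpha_0)\le\tau d_\tau+\frac{\alpha_0^2-\beta_\tau^2}{2\tau},\qquad \tau d_\tau\le D(\beta_\tau).\tag{C.2}$$

In particular,

$$D(\beta_\tau)-D(\alpha_0)\ge\frac{\beta_\tau^2-\alpha_0^2}{2\tau}.\tag{C.3}$$

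By (A.1) and (A.3), this forces $\beta_\tau\le\alpha_0$ for small $\tau$. Thus $\alpha_0>0$.

Since $\kappa\ge\tau\,\mathbb E|\eta(H;t_\tau/\tau)|$, we have $t_\tau/\tau\to\infty$ and $d_\tau\to0$ as $\tau\to\infty$. Cauchy–Schwarz then gives $\mathbb E\eta(Y;t_\tau)^2\ge\kappa^2/d_\tau\to\infty$. So there is a largest $\tau_0>0$ with $\beta_{\tau_0}=\alpha_0$. Write $t_0=t_{\tau_0}$ and $d=d_{\tau_0}$.

At $\tau_0$, (C.2) gives $D(\alpha_0)=\tau_0d$. Hence (W2) and Lemma A.3(i) force $\hat\theta\Rightarrow\mathcal L_{\tau_0,t_0}$. Letting $\tau\downarrow\tau_0$ in (C.3), and using (A.1) and (A.3), gives

$$\tau_0^2\ge S(\alpha_0^2),\qquad \alpha_0^2=R(\tau_0,t_0).\tag{C.4}$$

**The Euclidean loss.** For $L_0$, the sets $\mathcal C_\ell$ are ellipsoids with $a_j=1/q_j$. The projection of $s(\alpha_0)$ onto such a set is $(1-p)s(\alpha_0)$, where $p_j=\nu_Nq_j/(1+\nu_Nq_j)$. Pass to a limit $\bar\nu\in[0,\infty]$ of $\nu_N$, and write $\bar p=\bar\nu Q/(1+\bar\nu Q)$. Lemma A.2 gives

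$$\tau_0^2d^2=\zeta\,\mathbb E[\bar p^2(\alpha_0^2+\sigma^2/Q)].$$

For $\beta\ge\alpha_0$, use the same projected point to bound the distance from $s(\beta)$. The difference $s_j(\beta)-s_j(\alpha_0)$ is nonnegative and is at most both $\beta-\alpha_0$ and $(\beta^2-\alpha_0^2)/(2s_j(\alpha_0))$. Therefore

$$D(\beta)^2-D(\alpha_0)^2\le(\beta^2-\alpha_0^2)\,\zeta\,\mathbb E\bar p+\zeta(\beta-\alpha_0)^2.$$

Multiply (C.3) by $D(\beta_\tau)+D(\alpha_0)$, compare, and let $\tau\downarrow\tau_0$. We find $d\le\zeta\,\mathbb E\bar p$, so $\nu(d)\le\bar\nu$. Thus

$$d\le\zeta,\qquad \tau_0^2\ge T(\alpha_0^2,d).\tag{C.5}$$

## D. Analysis of the scalar problems

### D.1. Proof of Theorem 3.2

Differentiating the soft-thresholding risk in the signal value gives the standard formula

$$R(\tau,\vartheta\tau)=\tau^2\,\mathbb E\eta(H;\vartheta)^2+\mathbb E\int_0^{|\Theta|}2x\,\mathbb P(|x/\tau+H|\le\vartheta)\,dx.\tag{D.1}$$

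For fixed $\vartheta>0$, the risk is strictly increasing in $\tau$, and $R/\tau^2$ is strictly decreasing. Formula (D.1) also shows that

$$\{(\tau,t):\tau\ge\tau_1,\ R\le v\}\ \text{ is compact if }\tau_1>0\text{ and }v<\mathbb E\Theta^2.\tag{D.2}$$

Indeed, the integral bounds $\vartheta$, and the first term then bounds $\tau$.

We have $\mathbb E\eta(H;\vartheta)^2\le\mathbb P(|H|>\vartheta)$. For $x>0$, the ratio $\mathbb P(|x/\tau+H|>\vartheta)/\mathbb P(|H|>\vartheta)$ tends to infinity with $\vartheta$. Hence (D.1) and Fatou's lemma give $R<\mathbb E\Theta^2$ for large $t$.

At $t=0$, we have $\partial_tR=-2\tau\,\mathbb E[H\operatorname{sign}Y]<0$. So the minimum over $t$ is attained in $(0,\infty)$. It follows that $R_\star$ is continuous and strictly increasing, and that $R_\star(z)/z$ is strictly decreasing.

Since $S$ increases and $S(v)/v$ decreases, $R_\star(S(v))/v$ decreases strictly from $\infty$ to $0$. This proves that $v_\star$ exists and is unique, and $v_\star<\mathbb E\Theta^2$. Moreover, (C.4) implies $\alpha_0^2\ge R_\star(S(\alpha_0^2))$, and hence $\alpha_0^2\ge v_\star$. This proves (a).

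For (b), split $\mathbb E(\eta-\Theta)(Y-\eta)$ according to whether $|Y|>t$. We obtain

$$\tau^2d-R=-\frac t2\,\partial_tR-\mathbb E\big[\Theta Y\mathbf 1_{\{|Y|\le t\}}\big].\tag{D.3}$$

The last expectation is positive for $t>0$. Consequently,

$$R>\tau^2d\quad\text{whenever }t\text{ minimizes }R(\tau,\cdot).\tag{D.4}$$

Thus $\mu_\star>0$. With the stated parameters, $p=\tau_\star^2d/s^2$. The first two equations in (3.3) both reduce to $\tau_\star^2=S(v_\star)$, so Proposition 3.1 applies. □

### D.2. Proof of Theorem 4.1

The function $S$ is concave, since it is a multiple of a harmonic mean of positive affine functions. For $d<\zeta$, put $z=\sigma^2\nu(d)$. Direct substitution gives

$$d=z/S(z),\qquad T(v,d)=S(z)+S'(z)(v-z).\tag{D.5}$$

So $T(\cdot,d)$ is a tangent line to $S$. We use three consequences, which extend to $d=\zeta$ with $z=\infty$.

- We have $T(v,d)\ge S(v)$. If $Q$ is nonconstant, equality requires $z=v$, by the equality case of Cauchy–Schwarz.
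- On the range $z\ge v$, the value $T(v,d)$ is nondecreasing in $z$.
- The quantity $dT(v,d)-v$ has the sign of $z-v$. For finite $z$, it is affine in $v$, positive at $0$, and zero at $z$. For $z=\infty$, it equals $\sigma^2\mathbb E[1/Q]$.

Since $Q$ is bounded above and below, $T$ is bounded for bounded $v$. A large $\tau$, followed by a large $t$, therefore gives a feasible point of (4.1) with $R<\mathbb E\Theta^2$. Every feasible point has $\tau^2\ge S(0)$, so (D.2) shows that the minimum is attained.

Consider a minimizer. If $z>R$, then $\tau^2d>R$, and (D.3) gives $\partial_tR<0$. Increasing $t$ slightly would reduce $R$, $d$ and $T$, which is impossible. Hence $z\le R$, and in particular $d<\zeta$.

Next, $\tau^2=T$. Otherwise we could reduce $R$ by shrinking $\tau$ and $t$ proportionally.

Finally, $t>0$. If $t=0$, then $R=\tau^2d$, so $z=R$. At that point $\partial_zT=0$ and $\partial_tR<0$, so increasing $t$ again reduces both $R$ and $T$.

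Proposition 3.1 with $\mu=0$ now attains $v_{\rm sq}$, and Appendix C.3, through (C.5), gives the matching lower bound.

If $Q$ is constant, then $T=S$. By (D.4), $d(\tau_\star,t_\star)<v_\star/S(v_\star)<\zeta$. Thus $(\tau_\star,t_\star)$ is feasible and $v_{\rm sq}=v_\star$.

Suppose instead that $Q$ is nonconstant and $v_{\rm sq}=v_\star$. A minimizer satisfies $\tau^2=T\ge\tau_\star^2$ and $R_\star(\tau^2)\le v_\star$. Therefore $\tau=\tau_\star$, the threshold is optimal, and $T=S(v_\star)$. This forces $z=v_\star$, and hence $R=\tau^2d$. That contradicts (D.4). □

### D.3. Proof of Theorem 4.2

**(a)** Put $\chi=2\rho/(1-\rho^2)$ and $a=\sqrt{1+\chi^2}$. By Szegő's theorem, $1/Q$ has the law of $a-\chi\cos U$, with $U$ uniform on $[0,2\pi]$. Let $W=(1+2a\nu+\nu^2)^{1/2}$. Integration gives

$$x:=\frac d\zeta=\frac\nu W,\qquad \mathbb Ep^2=\frac{\nu^2(\nu+a)}{W^3},\qquad \mathbb E\frac{p^2}Q=\frac{\nu^2(1+a\nu)}{W^3}.$$

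Eliminating $\nu$, we obtain

$$\zeta T(v,d)=v\sqrt{1+\left(\frac{\chi(1-x^2)}{\sqrt{1+\chi^2x^2}+x\sqrt{1+\chi^2}}\right)^2}+\sigma^2\sqrt{1+\chi^2x^2}.$$

Dividing the numerator and denominator by $\chi$ shows that the first term is nondecreasing in $\chi$. The second term is strictly increasing.

A minimizer of (4.1) for a larger $\rho$ is therefore feasible for a smaller $\rho$, with $\tau^2>T$. By Appendix D.2 it cannot be a minimizer there. This proves (a).

**(b)** Let $q_0=(1-\rho)/(1+\rho)$, the minimum of the Toeplitz symbol. Every eigenvalue of $\Psi$ is at least $q_0$. The matrix $\Psi'$ has $M-1$ eigenvalues equal to $q_0$ and the same trace. Thus $\Psi\prec\Psi'$, and the limiting spectrum of $\Psi'$ is the constant $q_0$.

As $\tau\downarrow0$, the ratio $R(\tau,\vartheta\tau)/\tau^2$ increases to $m(\vartheta)$, locally uniformly by Dini's theorem. By (D.1), it diverges if also $\vartheta\to\infty$. Hence

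$$R_\star(\tau^2)/\tau^2\to\zeta_c.\tag{D.6}$$

Since $\zeta<\zeta_c$, there is a unique $v_0>0$ with $v_0=R_\star(v_0/\zeta)$. Theorem 4.1 gives $v_{\rm sq}(\Psi')\to v_0$ as $\sigma\downarrow0$. Also $S(v)\ge v/\zeta$, so $v_{\rm sq}(\Psi)\ge v_0$.

Suppose that $v_{\rm sq}(\Psi)\to v_0$ along a sequence $\sigma\downarrow0$. By (D.2), the minimizers have a limit point satisfying

$$R=v_0,\qquad \tau^2\ge\frac{v_0}{\zeta}\,\frac{\mathbb Ep^2}{(\mathbb Ep)^2}.$$

Since $R_\star$ is strictly increasing, we must have $\tau^2=v_0/\zeta$, an optimal threshold, and a constant $p$. As $Q$ is nonconstant, this means $p=1$ and $d=\zeta$. Then $R=\tau^2d$, contradicting (D.4).

Hence $\liminf_{\sigma\downarrow0}v_{\rm sq}(\Psi)>v_0$, which proves (b). □

### D.4. Proof of Proposition 5.1

The function $m$ is strictly convex, and $\vartheta_c>0$. Moreover,

$$m(\vartheta)-\tfrac12\vartheta m'(\vartheta)=\Delta+2(1-\Delta)\Phi(-\vartheta).$$

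Thus, as $\tau\to0$ and $t/\tau\to\vartheta_c$, both $d$ and $R/\tau^2$ tend to $\zeta_c$.

By (D.5), $T(\sigma^2\nu_c,\zeta_c)=\sigma^2\nu_c/\zeta_c$, and $T(\cdot,\zeta_c)$ is affine with a positive intercept. Hence, for any $a>\nu_c/\zeta_c$, the choice $\tau^2=a\sigma^2$, $t=\vartheta_c\tau$ is feasible for small $\sigma$. This gives $\limsup v_{\rm sq}/\sigma^2\le\nu_c$.

At a minimizer, $\tau^2=T\to0$ and

$$\frac{R}{\tau^2}\le\frac{v_{\rm sq}}{S(v_{\rm sq})}=\zeta\,\mathbb E\frac{v_{\rm sq}Q}{\sigma^2+v_{\rm sq}Q}.$$

By (D.6), the left side has lower limit at least $\zeta_c$. The right side has upper limit at most $\zeta_c$. Therefore $v_{\rm sq}/\sigma^2\to\nu_c$, $t/\tau\to\vartheta_c$ and $\nu(d)\to\nu_c$. Likewise, (3.4) and (D.6) give $v_\star/\sigma^2\to\nu_c$.

Finally, $ps^2/\sigma^2\to\nu_c$ uniformly, and $p/Q=\nu(1-p)$. Substitution in (3.3) gives

$$\gamma_{\rm sq}^2\to\frac{\vartheta_c^2\,\zeta\,\zeta_c}{\nu_c(\zeta-\zeta_c)},$$

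which completes the proof. □

## E. The comparison theorem

We used the following form of the CGMT, with $h$ replaced by $-h$.

**Theorem E.1 ([16, Theorem VI.1]).** *Let $\mathcal X\subset\mathbb R^N$ and $\mathcal U\subset\mathbb R^M$ be compact, and let $\psi$ be continuous on their product. Define*

$$F_{\rm PO}=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\{u^\top Gx+\psi(x,u)\},$$

$$F_{\rm AO}=\min_{x\in\mathcal X}\max_{u\in\mathcal U}\{\|x\|g^\top u-\|u\|h^\top x+\psi(x,u)\}.$$

*For every real $l$, we have $\mathbb P(F_{\rm PO}<l)\le2\,\mathbb P(F_{\rm AO}\le l)$. If both sets are convex and $\psi$ is convex in $x$ and concave in $u$, then also $\mathbb P(F_{\rm PO}>l)\le2\,\mathbb P(F_{\rm AO}\ge l)$.*
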